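# TEMPORAL ALIASING HAS A THRESHOLD: THE QUERY COMPLEXITY OF UNSEEN-TIME CONTROL FOR FAST MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown controlled continuous-time Markov chain with exit rates at most $\Lambda$ is sampled through endpoints at $m$ source durations, and a policy is required for another duration $\tau$. Two incommensurate sources identify every generator. We determine how the cost of using that identification grows with $\Lambda$, and find a phase transition in $\tau$. The governing object is a *bridge*: a walk from $0$ to $\tau$ that adds and subtracts source times without leaving $[0,\tau]$. The best source-to-target Lipschitz constant over all chains equals the length of the shortest bridge. For almost every source set there is an explicit threshold $\Omega$, equal to $\Delta_1+\Delta_2$ for two sources. Below $\Omega$, all but a discrete set of targets have minimax query cost exponential in $\Lambda$. Above $\Omega$, linear programming learns every target with polynomially many queries, even without a rate bound. For almost every such target, the optimal dependence on $\Lambda$ at high accuracy and confidence is $\Lambda^{1/(k(\tau)-1)+o(1)}$, where $k$ is an explicit integer staircase. This also determines the best exponent achievable with $m$ source times.

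## 1 INTRODUCTION

We work in the endpoint model of Anonymous (2026). A query chooses a state, an action $a$, and a duration $\Delta$ from a finite set $D$, and returns one sample from the corresponding row of $e^{\Delta Q_a}$. The learned policy is run with the kernels $e^{\tau Q_a}$.

That work shows that the closed group generated by $D$ governs identification. It computes query costs for finite families with known laws and for three-state circulant families, and it observes that identification can be unstable. The cost for general generators, and the existence of an efficient learner, are left open.

A *walk* is a sequence $s_0=0,s_1,\dots,s_d$ with increments in $D\cup(-D)$. It is a *bridge to $t$* if $s_d=t$ and every $s_i$ lies in $[0,t]$. Put

$$\ell(t):=\text{least number of steps in a bridge to }t,\qquad \mathcal B:=\{t\ge0:\ell(t)<\infty\}.\tag{1}$$

For $D=\{3,5\}$, the walk $0,5,2,7$ is a bridge. There is no bridge to $4$, although $4$ belongs to the group. Our thesis is:

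> For fast chains, a target is affordable when short bridges end near it. When no bridge ends near it, the cost is at least exponential, even if the generator is identified.

**Contributions.** (i) *Exact stability law.* The optimal constant for transferring error from the source kernels to the target kernel, uniformly over state spaces and rates, is $\ell(\tau)$.

(ii) *Hard models and an efficient learner.* From the absence of short confined walks we construct models that are nearly indistinguishable at the sources and require different target actions. Conversely, every bridge gives a linear program for a target-time Bellman backup. The learner never estimates a generator.

(iii) *Phase diagram and design.* These bounds locate the transition from exponential to polynomial cost and give the polynomial exponent (Theorem 6.1). They also identify the best design with $m$ source times (Corollary 6.2).

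**Which targets are affordable?** For almost every $D$, the cost relative to the parametric rate is as follows.

| Target | Overhead |
|---|---|
| $\tau\in\mathcal B$ | $O(1)$ |
| $\tau<\Omega$ and $\tau\notin\mathcal B$ | $e^{\Theta(\Lambda)}$ |
| almost every $\tau>\Omega$ | $\Lambda^{1/(k(\tau)-1)+o(1)}$ |

For example, take $D=\{1,\sqrt2\}$. The target $2.4$ has exponential overhead, while the target $2.5$ has overhead at most $\Lambda^{1+o(1)}$.

**Scope.** The results are minimax over all generators, with $D$, $\tau$ and the horizon fixed. The table describes large state spaces, high accuracy and high confidence, and it omits logarithms of the accuracy. Theorem 6.1 gives the nonasymptotic statements.

## 2 MODEL AND THE BRIDGE LAW

Let $D=\{\Delta_1,\dots,\Delta_m\}\subset(0,\infty)$ with $m\ge2$, and let $\tau>0$. There are $S\ge2$ states and $A\ge2$ actions. Each $Q_a$ is an arbitrary generator with exit rates at most $\Lambda\in[1,\infty]$. The value $\Lambda=\infty$ means that no bound is imposed.

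A task has horizon $H$ and known nonnegative stage and terminal rewards, whose total is at most one along every trajectory. Its transition kernels are $e^{\tau Q_a}$. The regret of a policy $\pi$ is $\max_{h,x}\{V_h^\star(x)-V_h^\pi(x)\}$.

A learner makes adaptive, possibly randomized queries, stops almost surely, and returns a deterministic Markov policy. For $\varepsilon,\eta\in(0,1/4]$, it is *correct* if, for every model and task, its regret is at most $\varepsilon$ with probability at least $1-\eta$. Let $N^\star$ be the infimum, over correct learners, of the worst-case expected number of queries. We compare $N^\star$ with

$$n_-:=\frac{SA\log(1/\eta)}{\varepsilon^2},\qquad n_+:=\frac{SA\,\bigl(S+\log(A/\eta)\bigr)}{\varepsilon^2}.$$

These agree within a factor of two when $\eta\le e^{-S}/A$.

Vectors on the state space carry the supremum norm, and $\|M\|$ is the largest absolute row sum. The symbol $\xi>0$ denotes an arbitrarily small loss in an exponent. Constants $c,C>0$ may depend on $D,\tau,H,\xi$ and on a width $L$ when one is specified. They never depend on $S,A,\Lambda,\varepsilon,\eta$.

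**Theorem 2.1 (Bridge law).** *The inequality*

$$\|e^{\tau Q}-e^{\tau\widetilde Q}\|\le K\max_j\|e^{\Delta_jQ}-e^{\Delta_j\widetilde Q}\|\tag{2}$$

*holds for all pairs of generators on all finite state spaces if and only if $K\ge\ell(\tau)$. In particular, no finite $K$ works when $\tau\notin\mathcal B$.*

**Proof mechanism.** The product $e^{(\tau-s)Q}e^{s\widetilde Q}$ interpolates between the two target kernels. Both factors are contractions for $s\in[0,\tau]$, so each step of a bridge changes the product by at most one source error. For sharpness, a function that changes slowly along confined walks is encoded in the switching rates between two Poisson lanes. Appendix A contains the proof.

## 3 THE SUBTRACTIVE THRESHOLD

Call $D$ *independent* if its elements are linearly independent over $\mathbb Q$. For such $D$, run the fully subtractive algorithm from $\Delta^{(0)}=\Delta:=(\Delta_1,\dots,\Delta_m)$. At step $n$, keep the smallest coordinate $\alpha_n$ of $\Delta^{(n)}$ and subtract it from every other coordinate. Define

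$$\Omega:=\sum_{n\ge0}\alpha_n,\qquad \tau_j:=\Omega+\lim_n\Delta_j^{(n)},\qquad k(t):=\#\{j:\tau_j<t\}.\tag{3}$$

We call the $\tau_j$ *activation times*. Lemma B.1 shows that at least two of them equal $\Omega$ and that none exceeds $\min D+\max D$. For $m=2$, $\Omega=\Delta_1+\Delta_2$.

For $D=\{1,2^{1/3},2^{2/3}\}$ one finds $\Omega=2^{1/3}+2^{2/3}-1\approx1.847$. Here $k=2$ on $(\Omega,2]$ and $k=3$ on $(2,\infty)$.

Call $D$ *Diophantine* if, for every nonzero subgroup $M\subseteq\mathbb Z^m$ and every $\xi>0$,

$$\inf_{z\in M\setminus\{0\}}|z|^{\operatorname{rank}M-1+\xi}\,|z\cdot\Delta|>0.\tag{4}$$

This implies independence. It holds for almost every $D$ by Borel–Cantelli. It also holds for every independent set of algebraic numbers. Indeed, Schmidt (1970) proves that a linear form with $k$ rationally independent real algebraic coefficients has modulus at least $c|z|^{1-k-\xi}$ on nonzero integer vectors.

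The *width* of a walk is $\max_i s_i-\min_i s_i$. Let $\mathcal E(d,L)$ be the set of endpoints of walks with at most $d$ steps and width at most $L$.

**Theorem 3.1 (Growth of confined walks).** *Let $D$ be independent.*

1. *The set $\mathcal B\cap[0,L]$ is finite for every $L<\Omega$, and $\mathcal B$ is dense in $[\Omega,\infty)$.*
2. *If $L>\Omega$ is not an activation time, then $|\mathcal E(d,L)|\le Cd^{k(L)-1}$ for all $d\ge1$.*
3. *If $D$ is Diophantine and $\tau>\Omega$, then for every $\delta\in(0,1)$, each point of a fixed neighborhood of $\tau$ is within $\delta$ of a time $t$ with $\ell(t)\le C\delta^{-1/(k(\tau)-1)-\xi}$.*

**Proof mechanism.** One subtraction step shortens the available interval by $\alpha_n$ and distorts path lengths by a bounded factor. Below $\Omega$, the interval is exhausted after finitely many steps. Above $\Omega$, the activated coordinates eventually fit inside it with room to spare. This reduction is classical (Section 7). Appendix B proves it with the step counts needed here.

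## 4 NEAR-ALIASING AWAY FROM SHORT WALKS

The next result makes no arithmetic assumption on $D$.

**Theorem 4.1 (Walk lower bound).** *Fix $L>\tau$. There are $c,C>0$ with the following property. Let $d\ge1$ be an integer and $0<\delta\le c$, and suppose that $\operatorname{dist}(\tau,\mathcal E(d,L))\ge\delta$. If*

$$\min\{\Lambda,S\}\ge C\bigl(\delta^{-2}\log^4(1/\delta)+\log d\bigr),\qquad \varepsilon\le\frac{c\,\delta}{\log(1/\delta)},$$

*then*

$$N^\star\ge\frac{c\,d^2}{\log(d/\delta)\log^2(1/\delta)}\;n_-.\tag{5}$$

**Proof mechanism.** The hypothesis yields a function on an interval that changes by at most $1/d$ under each source shift, but changes appreciably under the target shift. Deterministic motion would turn this function into a hard instance. Bounded-rate motion is noisy, so we cancel its Poisson noise with signed Gaussian kernels. A uniform background rate then makes the signed perturbation a valid generator. Many short slow lanes share one long fast lane, which gives the factor $SA$. The details are in Appendix C.

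All generators in this construction have the same eigenvalues. The obstruction therefore differs from an ambiguous logarithm branch.

## 5 LINEAR PROGRAMS ALONG BRIDGES

Fix one generator $Q$ and matrices $\widehat P_j$ with $\|\widehat P_j-e^{\Delta_jQ}\|\le r$. Let $s_0,\dots,s_d=t>0$ be a walk of width $L$. For its $i$th step, order the two indices $i-1,i$ as $i^-,i^+$ so that $s_{i^+}=s_{i^-}+\Delta_{j(i)}$.

Put $R:=\exp(2\Lambda|\min_i s_i|)$, with the convention $\infty\cdot0=0$. Given $\|v\|\le1$, consider the linear feasibility problem

$$v_0=v,\qquad \|v_i\|\le R,\qquad \|v_{i^+}-\widehat P_{j(i)}v_{i^-}\|\le rR\qquad(1\le i\le d).\tag{6}$$

For a bridge, $R=1$ and $L=t$.

**Proposition 5.1 (Backup by linear programming).** *Problem (6) is feasible, and every solution satisfies*

$$\|v_d-e^{tQ}v\|\le2dr\,e^{2\Lambda(L-t)}.$$

Targets without a bridge are reached by interpolation. Write $\Lambda_+:=\min\{\Lambda,S^4\}$.

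**Proposition 5.2 (Local interpolation).** *Let $0<b\le c\Lambda_+^{-1/2}$ and let $p\ge1$ be an integer. Let $Z$ contain one point from each of the $4p^2$ equal subintervals of $[\tau-b,\tau+b]$. There are weights $(\omega_t)_{t\in Z}$, independent of $Q$, such that*

$$\sum_{t\in Z}|\omega_t|\le2,\qquad \Bigl\|e^{\tau Q}-\sum_{t\in Z}\omega_te^{tQ}\Bigr\|\le C\Lambda_+2^{-p}.$$

**Proof mechanism.** A downward step in (6) is an ill-posed equation, so the intermediate vectors can be inaccurate. Only their forward images at time $t$ matter, and those images telescope. Interpolation uses analyticity of $e^{zQ}$ on a disc whose radius is of order $\Lambda^{-1/2}$. A resolvent argument gives a radius of order $S^{-2}$ without any rate bound. See Appendix D.

## 6 PHASE DIAGRAM AND OPTIMAL SOURCE DESIGN

Write $\Lambda_-:=\min\{\Lambda,S,\varepsilon^{-2}\}$.

**Theorem 6.1 (Query complexity of unseen-time control).**

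1. *(Bridged targets.) For every $D$ and every $\tau\in\mathcal B$, $N^\star\le Cn_+$.*

2. *(Exponential phase.) For every $D$ and every $\tau\notin\overline{\mathcal B}$,*
$$N^\star\ge e^{c\min\{\Lambda,S\}}\,n_-\qquad\text{whenever }\Lambda_-\ge C.\tag{7}$$
*For independent $D$, these targets are exactly the points of $(0,\Omega)\setminus\mathcal B$. For Diophantine $D$ and every $\tau>0$,*
$$N^\star\le e^{C\Lambda}\,n_+\log^5(1/\varepsilon).\tag{8}$$

3. *(Polynomial phase.) Let $D$ be Diophantine and put $k=k(\tau)$. For every $\tau>\Omega$,*
$$N^\star\le C\,\Lambda_+^{\frac1{k-1}+\xi}\,n_+\log^5(1/\varepsilon).\tag{9}$$
*For almost every $\tau>\Omega$,*
$$N^\star\ge\Lambda_-^{\frac1{k-1}-\xi}\,n_-\qquad\text{whenever }\Lambda_-\ge C.\tag{10}$$

*The upper bounds use nonadaptive queries, and one data set serves all tasks. In parts 1 and 3, planning consists of polynomially many linear programs of polynomial size.*

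When $S\ge\Lambda$ and $\varepsilon\le\Lambda^{-1/2}$, we have $\Lambda_-=\Lambda_+=\Lambda$, and the exponents in (9) and (10) match. When $\Lambda=\infty$, the same threshold separates cost polynomial in $S$ from cost at least exponential in $S$.

Now suppose that the sources must be chosen before the target is known exactly.

**Corollary 6.2 (Best design with $m$ source times).** *Restrict the $m$ source times to $[u,u']$, where $0<u<u'$. Let the target range over $[\tau_-,\tau_+]$, where $u<\tau_-<\tau_+$ and $\tau_-\ne2u$. Put*

$$k^\star:=\begin{cases}m,&\tau_->2u,\\ m-1,&\tau_-<2u.\end{cases}$$

*If $k^\star\ge2$, some design satisfies (9) with $k=k^\star$ at every target in the range, and every design has a target in the range that satisfies (10) with $k=k^\star$. If $k^\star=1$, every design has a target in the range that satisfies (7).*

Thus serving targets shorter than twice the minimum legal duration costs exactly one source time. Appendix E proves both results.

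## 7 RELATED WORK, SCOPE, AND CONCLUSION

**Positioning.** The closest work is Anonymous (2026), which supplies the model, the group law, and a Diophantine conditioning bound for circulant chains. Chains with a common skeleton go back to Speakman (1967). Bauer et al. (2025) review and extend uniqueness criteria for one sampling interval. Exact identification from incommensurate times is known for linear systems (Ding et al., 2009; Oussa, 2026), and Diophantine conditions govern two-time observation of vibrating systems (Vest, 2013).

Aznagulov (2026) also separates identification from sample cost. That work concerns testing reversibility of a fixed generator as the minimum gap grows. Here the times are fixed, the generator is arbitrary, and the transition occurs in the target.

The combinatorics of confined walks is established. It underlies the theorem of Fine & Wilf (1965) and its extensions to several periods (Castelli et al., 1999; Tijdeman & Zamboni, 2003). The fully subtractive algorithm computes connectivity thresholds in circle percolation (Meester & Nowicki, 1989) and for arithmetical discrete planes (Domenjoud et al., 2009). The reduction in Appendix B comes from this literature. To our knowledge, its role in the stability and statistical complexity of Markov semigroups is new.

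The telescoping argument is a form of Duhamel's identity. That a functional can be estimable when the solution of an ill-posed equation is not is familiar from instrumental-variable regression (Severini & Tripathi, 2012).

**Scope and conclusion.** We do not determine the constant in the exponential rate, the behavior at $\tau=\Omega$, or the sharp power of $S$ when $\Lambda=\infty$. At moderate confidence, $n_+$ and $n_-$ differ by a factor of order $S+\log A$. Within these limits, the group generated by the sources describes what can be identified, and the bridges describe what can be learned at polynomial cost.

## A BRIDGE LAW PROOFS

**Lemma A.1 (Walk metric).** *Let $I$ be a compact interval, $d\ge1$ an integer, and $\delta>0$. Suppose that $\operatorname{dist}(\tau,\mathcal E(d-1,|I|+\delta))\ge\delta$. There is a metric $\rho\le1$ on $I$ such that, whenever the arguments lie in $I$,*

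$$\rho(t,t')\le|t-t'|/\delta,\qquad \rho(t,t+\Delta_j)\le1/d,\qquad \rho(t,t+\tau)=1.$$

*Proof.* Consider paths in $I$ made of jumps and slides. A jump by $\pm\Delta_j$ costs $1/d$, and a slide costs its length divided by $\delta$. Let $\rho$ be the infimal cost, truncated at one. This is a metric with the first two properties.

A path from $t$ to $t+\tau$ of cost less than one has at most $d-1$ jumps and total slide length less than $\delta$. Deleting its slides gives a walk of width at most $|I|+\delta$ whose endpoint is at distance less than $\delta$ from $\tau$. The hypothesis excludes this. ∎

*Proof of Theorem 2.1.* Put $Y(s)=e^{(\tau-s)Q}e^{s\widetilde Q}$. If $0\le s\le s+\Delta_j\le\tau$, then

$$Y(s+\Delta_j)-Y(s)=e^{(\tau-s-\Delta_j)Q}\bigl(e^{\Delta_j\widetilde Q}-e^{\Delta_jQ}\bigr)e^{s\widetilde Q}.$$

The outer factors are stochastic. Summing along a shortest bridge proves (2) with $K=\ell(\tau)$.

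For the converse, fix an integer $1\le d\le\ell(\tau)$. There are finitely many walks with fewer than $d$ steps. Each either ends away from $\tau$ or has width greater than $\tau$. Hence $\operatorname{dist}(\tau,\mathcal E(d-1,\tau+3\beta))\ge\beta$ for some $\beta>0$. Apply Lemma A.1 with $I=[0,\tau+2\beta]$ and $\delta=\beta$, and set $G=\rho(0,\cdot)$.

On the grid $\lambda^{-1}\mathbb Z\cap[0,\tau+\beta]$, let $U$ be the nilpotent shift with $U(x,x+1/\lambda)=1$. Put $B=\lambda(U-\mathrm{Id})$ and $X=\operatorname{diag}(G)$. For $\kappa>0$ and $0\le\gamma\le\kappa\beta/2$, the matrix

$$\begin{pmatrix}B-\kappa\,\mathrm{Id}&\frac\kappa2U+\gamma(BX-XB)\\0&B-\kappa\,\mathrm{Id}\end{pmatrix}$$

is a subgenerator, because its upper right block is supported on the superdiagonal and has entries in $[0,\kappa]$. Complete it with an absorbing state.

Compare $\gamma=0$ with $\gamma=\kappa\beta/2$. At time $t$, the upper right blocks of the two kernels differ by

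$$\gamma e^{-\kappa t}\int_0^te^{sB}(BX-XB)e^{(t-s)B}\,ds=\gamma e^{-\kappa t}\bigl(e^{tB}X-Xe^{tB}\bigr).$$

The $(x,y)$ entry is $\gamma e^{-\kappa t}e^{tB}(x,y)\,(G(y)-G(x))$. The only other difference is the compensating mass at the absorbing state.

The row $e^{tB}(x,\cdot)$ is the law of $x+\mathrm{Poisson}(\lambda t)/\lambda$ restricted to the grid. It concentrates at $x+t$ as $\lambda\to\infty$, uniformly in $x$. If $x+\Delta_j\in I$, then $|G(x+\Delta_j)-G(x)|\le1/d$. Otherwise the row at time $\Delta_j$ has mass $o(1)$. So every source difference has norm at most $2\gamma(1/d+o(1))$.

Since $G(0)=0$ and $G(\tau)=1$, row $0$ of the target difference has norm at least $2\gamma e^{-\kappa\tau}(1-o(1))$. Thus $K\ge de^{-\kappa\tau}$. Let $\kappa\downarrow0$. ∎

## B SUBTRACTIVE THRESHOLD PROOFS

Throughout this appendix $D$ is independent. Each subtraction step is unimodular, so the coordinates of $\Delta^{(n)}$ remain positive and independent. Write $\Omega_n=\sum_{i<n}\alpha_i$.

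**Lemma B.1 (Activation times).** *The sum $\Omega$ is finite, and $\Omega_n+\Delta_j^{(n)}$ is nondecreasing with limit $\tau_j$. At least two activation times equal $\Omega$, and all are at most $\min D+\max D$. For $m=2$, $\Omega=\Delta_1+\Delta_2$.*

*Proof.* The coordinate sum falls by $(m-1)\alpha_n$ at step $n$. Hence $\Omega<\infty$ and $\alpha_n\to0$. No coordinate falls by more than $\alpha_n$, which gives monotonicity.

A coordinate that is smallest infinitely often tends to zero. There are at least two such coordinates, since otherwise $\alpha_n$ would be eventually constant. When $m=2$, the coordinate sum therefore tends to zero, which gives the formula for $\Omega$.

Finally, $\Delta^{(n+1)}$ contains the coordinates $\alpha_n$ and $\max\Delta^{(n)}-\alpha_n$, and one of them is its maximum. Hence $\Omega_n+\min\Delta^{(n)}+\max\Delta^{(n)}$ is nonincreasing, which bounds every $\tau_j$. ∎

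Let $\mathcal E_n$ and $\ell_n$ denote $\mathcal E$ and $\ell$ for the step sizes $\Delta^{(n)}$.

**Lemma B.2 (One reduction step).** *For $L\ge\alpha_n$,*

$$\mathcal E_n(d,L)\subseteq\mathcal E_{n+1}(2d,L-\alpha_n)+\{0,\pm\alpha_n\},\qquad \ell_n(L)\le2\ell_{n+1}(L-\alpha_n)+1.$$

*Proof.* Write $\alpha=\alpha_n$. Let $\Gamma$ be the graph on $[0,L]$ joining points whose difference is a coordinate of $\Delta^{(n)}$. Define $\Gamma'$ on $[0,L-\alpha]$ from $\Delta^{(n+1)}$ in the same way. Then $\mathcal E_n(d,L)$ is the set of displacements of paths in $\Gamma$ with at most $d$ edges.

Map each nonisolated vertex $s$ of $\Gamma$ to $f(s)=s$ if $s\le L-\alpha$, and to $f(s)=s-\alpha$ otherwise. For an edge $\{s,s'\}$ with $s<s'$, we have $f(s)=s$. The point $s'-\alpha$ is a vertex of $\Gamma'$, and it is equal or adjacent to each of $s$ and $f(s')$. So $f$ at most doubles path lengths, which proves the inclusion.

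Conversely, an edge of $\Gamma'$ either has length $\alpha$ or is realized in $\Gamma$ by the path $s,\ s+\Delta_j^{(n)},\ s+\Delta_j^{(n)}-\alpha$. Lift a bridge to $L-\alpha$ in this way and append the step $+\alpha$. ∎

**Lemma B.3 (Effective density).** *Let $D$ be Diophantine and let $M\subseteq\mathbb Z^m$ have rank $k\ge2$. For $\delta\in(0,1)$, every point of a fixed bounded interval is within $\delta$ of some $z\cdot\Delta$ with $z\in M$ and $|z|\le C\delta^{-1/(k-1)-\xi}$. The constant may depend on $M$ and on the interval.*

*Proof.* We use the usual transference argument. For $R\ge1$, the symmetric convex body

$$K_R=\{y\in\operatorname{span}M:\ |y|\le R,\ |y\cdot\Delta|\le R^{1-k}\}$$

has volume at least $c$. By (4), its first successive minimum with respect to $M$ is at least $cR^{-\xi}$. Minkowski's second theorem bounds the product of the $k$ successive minima by $C$. The last minimum is therefore at most $CR^{k\xi}$.

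Rounding in $k$ independent lattice vectors gives $\operatorname{span}M=M+CR^{k\xi}K_R$. Apply this to a bounded vector $y$ with the prescribed value of $y\cdot\Delta$. The result is a vector $z\in M$ with $|z|\le CR^{1+k\xi}$ and error at most $CR^{1-k+k\xi}$. Choose $R$ to make the error at most $\delta$, and rename $\xi$. ∎

*Proof of Theorem 3.1.* Let $L<\Omega$, and choose $n$ with $\Omega_n\le L<\Omega_{n+1}$. No step fits in width $L-\Omega_n<\alpha_n$, so $\mathcal E_n(d,L-\Omega_n)=\{0\}$ for every $d$. Lemma B.2 gives $|\mathcal E(d,L)|\le3^n$ for every $d$. Hence $\mathcal B\cap[0,L]$ is finite.

For part 2, choose $n$ so that $\Delta_j^{(n)}>L-\Omega_n$ whenever $\tau_j>L$. At most $k(L)$ step sizes then fit in width $L-\Omega_n$. Each point of $\mathcal E_n(2^nd,L-\Omega_n)$ is an integer combination of them, with coefficients $O(d)$ and absolute value at most $L$. Fixing all but one coefficient leaves $O(1)$ choices for the last. Lemma B.2 now gives the bound.

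Next let $\tau>\Omega$ and $J=\{j:\tau_j<\tau\}$. Choose a compact interval $I$ around $\tau$, and then $n$, such that

$$\alpha_n<\min I-\max_{j\in J}\tau_j.$$

For $j\notin J$ we have $\Delta_j^{(n)}\ge\tau-\Omega>\alpha_n$. Thus $\alpha_n$ is one of the coordinates indexed by $J$.

Suppose that $t\in I$ and that $u:=t-\Omega_n=\sum_{j\in J}z_j\Delta_j^{(n)}$ with integers $z_j$. By Lemma B.1, $u\ge\Delta_j^{(n)}+\alpha_n$ for each $j\in J$. From any point of $[0,u]$, boundedly many steps $-\alpha_n$ lead into $[0,\alpha_n)$, where the step $+\Delta_j^{(n)}$ is available. Symmetrically, we can make the step $-\Delta_j^{(n)}$ available.

Starting at zero, perform the $\sum_j|z_j|$ required steps in this way. The resulting position is congruent to $u$ modulo $\alpha_n$, and boundedly many further steps reach $u$. Lemma B.2 gives

$$\ell(t)\le C\Bigl(1+\sum_{j\in J}|z_j|\Bigr).$$

Such times $t$ are dense in $I$, because $|J|\ge2$ and the coordinates are independent. This completes part 1. For part 3, apply Lemma B.3 to the subgroup generated by the integer vectors representing $\Delta_j^{(n)}$, $j\in J$. ∎

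## C NEAR-ALIASING PROOFS

We prove Theorem 4.1. Put $\beta=(L-\tau)/6$, assume $\delta\le\beta$, and fix an integer $T\ge L+2$.

### C.1 Cancelling Poisson noise

For an integer rate $\nu\ge1$, let $\varphi$ be the centered Gaussian density with variance $\sigma^2=4T/\nu$. Define signed kernels

$$\phi_i^\nu:=(1-\nu^{-1}\partial)^i\varphi,\qquad 0\le i\le\nu T+1.$$

**Lemma C.1 (Kernel localization).** *Each kernel has integral one, and*

$$|\phi_i^\nu(y)|\le\sigma^{-1}\exp\Bigl(-\frac{(y-i/\nu)^2}{3\sigma^2}\Bigr).$$

*Proof.* For complex $z$,

$$\int e^{zy}\phi_i^\nu(y)\,dy=(1+z/\nu)^ie^{\sigma^2z^2/2}.$$

Taking $z=0$ gives the integral. Now invert the transform along the line $z=\theta+\mathrm i\omega$. We have $|1+z/\nu|\le\exp(\theta/\nu+|z|^2/(2\nu^2))$ and $i/\nu^2\le\sigma^2/2$. Therefore

$$|\phi_i^\nu(y)|\le\frac1{2\pi}\,e^{-\theta(y-i/\nu)+3\sigma^2\theta^2/4}\int e^{-\sigma^2\omega^2/4}\,d\omega.$$

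Take $\theta=2(y-i/\nu)/(3\sigma^2)$. ∎

Thus $|\phi_i^\nu|$ has total mass at most $C$ and first absolute moment about $i/\nu$ at most $C\nu^{-1/2}$. Its mass at distance more than $\beta$ from $i/\nu$ is at most $Ce^{-c\nu}$.

Choose a slow rate and a fast rate,

$$\lambda=\lceil C_1\log(d/\delta)\rceil,\qquad \mu=\lambda+\lceil\delta^{-2}\log^4(1/\delta)\rceil.$$

Call $\{|y-i/\lambda|\le\beta,\ |z-l/\mu|\le\beta\}$ the *box* of $(i,l)$. Outside it, $|\phi_i^\lambda(y)\phi_l^\mu(z)|$ has mass at most $\zeta:=Ce^{-c\lambda}$. Fix $C_1$ large enough that $\mu\zeta\le\delta/d$.

### C.2 A nearly periodic function

Let $\rho$ be the metric of Lemma A.1 on $I=[-\beta,\tau+4\beta]$. The lemma applies because $|I|+\delta\le L$.

We use the following form of Bourgain's theorem (Bourgain, 1985; Matoušek, 2002, Section 15.7). Every metric space with $n\ge2$ points has a random nonempty subset $U$ such that, for all $x,y$,

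$$\mathbb E\,|\rho(x,U)-\rho(y,U)|\ge\frac{c\,\rho(x,y)}{\log n}.$$

Apply it to a grid of mesh $\delta^2$ in $I$, and put $G=\rho(\cdot,U)$. Rounding a point to the grid moves it by at most $\delta$ in $\rho$. For small $\delta$, it follows that $\mathbb E|G(t)-G(t+\tau)|\ge c/\log(1/\delta)$ for every $t\in[0,\beta]$. Fix a realization for which

$$\frac1\mu\sum_{0\le l\le\beta\mu}|G(l/\mu)-G(l/\mu+\tau)|\ge\frac c{\log(1/\delta)}.\tag{11}$$

Extend $G$ by constants outside $I$. Then $G:\mathbb R\to[0,1]$ is $\delta^{-1}$-Lipschitz, and $|G(t)-G(t+\Delta_j)|\le1/d$ whenever both arguments lie in $I$.

### C.3 From the function to a matrix

Let $B_\nu$ be the pure-birth generator of rate $\nu$ on $\{0,\dots,\nu T\}$, with absorbing last state. Write $B=B_\lambda$ and $B'=B_\mu^\top$.

**Lemma C.2 (Small at the sources, large at the target).** *There is a matrix $X_0$ such that $F(t):=e^{tB}X_0-X_0e^{tB'}$ satisfies, for all $i,l,j$,*

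$$|F'_{il}(0)|\le\frac C\delta,\qquad |F_{il}(\Delta_j)|\le\frac Cd,\qquad \frac1\mu\sum_{0\le l\le\beta\mu}|F_{0l}(\tau)|\ge\frac c{\log(1/\delta)}.\tag{12}$$

*Proof.* For $s,t\ge0$, define

$$X_{il}(s,t)=\iint\phi_i^\lambda(y)\phi_l^\mu(z)\,G(t+z)\,\mathbf 1\{s+t+y+z\le\tau+3\beta\}\,dy\,dz.$$

After translating the integration variables, we may differentiate the kernels. Their definition gives the exact identities

$$\partial_sX_{il}=\lambda(X_{i+1,l}-X_{il}),\qquad \partial_tX_{il}=\mu(X_{i,l+1}-X_{il}).$$

If $i\ge\lambda T$ or $l\ge\mu T$, the indicator vanishes on the box, since $T-2\beta>\tau+3\beta$. In that case $|X_{il}|\le\zeta$. The matrix $X=(X_{il})_{i\le\lambda T,\,l\le\mu T}$ therefore satisfies, entrywise,

$$\partial_sX=BX+O(\mu\zeta),\qquad \partial_tX=XB'+O(\mu\zeta).$$

Neither left multiplication by $e^{tB}$ nor right multiplication by $e^{tB'}$ increases the largest absolute entry. With $X_0=X(0,0)$, variation of constants gives $F(t)=X(t,0)-X(0,t)+O(t\mu\zeta)$. Explicitly,

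$$F_{il}(t)=\iint\phi_i^\lambda(y)\phi_l^\mu(z)\,\mathbf 1\{t+y+z\le\tau+3\beta\}\bigl(G(z)-G(z+t)\bigr)\,dy\,dz+O(t\delta/d).$$

The Lipschitz bound gives $|F_{il}(t)|\le Ct/\delta$, which proves the first claim.

Take $t=\Delta_j$. At a point of the box where the indicator is one, $z\ge-\beta$ and $z+\Delta_j\le\tau+4\beta$. Both arguments of $G$ lie in $I$, so the difference is at most $1/d$. The complement of the box contributes at most $\zeta$. This proves the second claim.

Finally, take $t=\tau$, $i=0$ and $l\le\beta\mu$. The indicator equals one on the whole box, so

$$F_{0l}(\tau)=G(l/\mu)-G(l/\mu+\tau)+O(\delta^{-1}\mu^{-1/2}+\delta).$$

The error is $O(\log^{-2}(1/\delta))$. For small $\delta$, (11) gives the third claim. ∎

### C.4 The controlled models

Put $w_l=1/(\mu T)$ for $l<\mu T$ and $w_{\mu T}=1/T$. Let $W=\operatorname{diag}(w)$, and note that $\sum_lw_l\le3/2$. On one slow lane $\{0,\dots,\lambda T\}$ and one fast lane $\{0,\dots,\mu T\}$, consider

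$$\begin{pmatrix}B-2\,\mathrm{Id}&(\mathbf 1\mathbf 1^\top+\gamma F'(0))W\\0&W^{-1}B'W-2\,\mathrm{Id}\end{pmatrix},\qquad 0\le\gamma\le c\delta.\tag{13}$$

For small $c$, (12) gives $|\gamma F'_{il}(0)|\le1/3$. The upper right block is then nonnegative with row sums at most two.

In the fast lane, a state $0<l<\mu T$ moves down at rate $\mu$ and has total exit rate $\mu+2$. The top state moves down at rate one and has total exit rate two. State $0$ has exit rate $\mu+2$ and no transition within the lane. Thus (13) is a subgenerator. Complete it with an absorbing sink. All exit rates are at most $\mu+2\le\Lambda$.

We have $F'(0)=BX_0-X_0B'$, $e^{tB}\mathbf 1=\mathbf 1$, and $\mathbf 1^\top e^{tB'}=\mathbf 1^\top$. Hence the slow-to-fast block of the time-$t$ kernel is

$$e^{-2t}\int_0^te^{sB}\bigl(\mathbf 1\mathbf 1^\top+\gamma F'(0)\bigr)e^{(t-s)B'}\,ds\;W=e^{-2t}\bigl(t\mathbf 1\mathbf 1^\top+\gamma F(t)\bigr)W.\tag{14}$$

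The slow-to-slow block does not depend on $\gamma$. When $\gamma=0$, a slow start reaches the sink by time $t$ with probability at least $1-e^{-2t}(1+2t)>0$.

By (12) and (14), the perturbation changes each outcome probability of a source query by a relative amount at most $C\gamma/d\le1/2$. Bounding relative entropy by the $\chi^2$ divergence gives

$$D_{\mathrm{KL}}(\text{unperturbed query}\,\|\,\text{perturbed query})\le C\gamma^2/d^2.\tag{15}$$

*Proof of Theorem 4.1.* Use one fast lane, one sink, and as many slow lanes as fit. The hypothesis on $S$ allows at least $cS/\lambda$ slow lanes. Make any remaining states absorbing.

In the base model, every action uses $\gamma=0$ on every slow lane. For each slow lane $q$ and action $a\ne1$, define an alternative that perturbs only that lane under that action. Only queries that start in lane $q$ and use action $a$ distinguish it from the base model. Let $N_{q,a}$ count those queries.

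Define $g(l)=\frac14+\frac14\operatorname{sign}F_{0l}(\tau)$ on the fast lane, and $g=\frac14$ elsewhere. The task pays $2\varepsilon$ for choosing action $1$ at the first stage. It pays $g$ at the next state, and nothing else.

By (14), the perturbation raises the value of action $a$ at state $0$ of lane $q$ by

$$\frac\gamma4e^{-2\tau}\sum_lw_l|F_{0l}(\tau)|.$$

Choose $\gamma$ to make this $4\varepsilon$. By (12), $\gamma\le C\varepsilon\log(1/\delta)$, which is admissible under the hypothesis on $\varepsilon$.

At that state, a policy with regret at most $\varepsilon$ must choose action $1$ in the base model and must avoid it in the alternative. Apply the adaptive change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). It states that the expected sum of the query divergences is at least the binary divergence between the two probabilities of any event determined at stopping. With (15), it gives

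$$\mathbb E_{\mathrm{base}}[N_{q,a}]\cdot\frac{C\gamma^2}{d^2}\ge\operatorname{kl}(1-\eta,\eta)\ge c\log(1/\eta).$$

Different pairs $(q,a)$ count disjoint sets of queries. Summing over at least $cSA/\lambda$ pairs proves (5). ∎

## D LINEAR-PROGRAMMING AND INTERPOLATION PROOFS

*Proof of Proposition 5.1.* We have $\|e^{sQ}\|=1$ for $s\ge0$ and $\|e^{sQ}\|\le e^{2\Lambda|s|}$ for $s<0$. Hence $v_i=e^{s_iQ}v$ is feasible.

Every solution satisfies $\|v_{i^+}-e^{\Delta_{j(i)}Q}v_{i^-}\|\le2rR$. Put $y_i=e^{(t-s_i)Q}v_i$. Then

$$y_{i^+}-y_{i^-}=e^{(t-s_{i^+})Q}\bigl(v_{i^+}-e^{\Delta_{j(i)}Q}v_{i^-}\bigr).$$

Its norm is at most $2rR\,e^{2\Lambda(\max_is_i-t)}=2r\,e^{2\Lambda(L-t)}$. Sum over the steps, using $y_0=e^{tQ}v$ and $y_d=v_d$. ∎

**Lemma D.1 (Analyticity without a rate bound).** *There is an absolute constant $C$ such that every $S$-state generator satisfies $\|e^{zQ}\|\le CS^2$ for $|\arg z|\le1/(2S^2)$.*

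*Proof.* Dmitriev & Dynkin (1946) show that every eigenvalue $\nu\ne1$ of an $S\times S$ stochastic matrix satisfies $|\arg(1-\nu)|\le\pi/2-\pi/S$. Uniformization therefore places the nonzero eigenvalues $\zeta$ of $Q$ in the sector $|\arg(-\zeta)|\le\pi/2-\pi/S$.

Put $\theta=S^{-2}$. For a state $x$ and a complex vector with $\|v\|\le1$, let

$$f(\zeta)=\zeta\,[(\zeta-Q)^{-1}v](x).$$

The Laplace formula for the resolvent gives $|f(\zeta)|\le|\zeta|/\operatorname{Re}\zeta$ when $\operatorname{Re}\zeta>0$. So the rational function $f$ is regular at zero and at infinity. It has fewer than $S$ poles, counted with multiplicity, and all lie in the sector above.

The map $w=(-\zeta)^{\pi/(\pi+2\theta)}$ sends $\{|\arg(-\zeta)|<\pi/2+\theta\}$ onto the right half-plane. On the boundary, $|f|\le1/\sin\theta$. The poles map to points $w_j$ with $|\arg w_j|\le\pi/2-\pi/S$. Multiplying by their Blaschke product and applying the maximum principle gives

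$$|f(\zeta)|\le\frac1{\sin\theta}\prod_j\frac{|w+\overline{w_j}|}{|w-w_j|}.$$

On the rays $\arg\zeta=\pm(\pi/2+\theta)$ we have $|\arg w|\ge\pi/2-2\theta$. There

$$\operatorname{Re}w\le2\theta|w|,\qquad |w-w_j|\ge|w|\sin\frac{\pi}{2S}\ge\frac{|w|}S.$$

Also $|w+\overline{w_j}|\le|w-w_j|+2\operatorname{Re}w$. Each factor is thus at most $1+4/S$. It follows that $\|\zeta(\zeta-Q)^{-1}\|\le CS^2$ on these rays.

The rays enclose all nonzero eigenvalues. For $|\arg z|\le\theta/2$, integrating along them gives

$$\|Qe^{zQ}\|=\Bigl\|\frac1{2\pi\mathrm i}\int e^{z\zeta}\zeta(\zeta-Q)^{-1}\,d\zeta\Bigr\|\le CS^2\int_0^\infty e^{-|z|s\sin(\theta/2)}\,ds\le\frac{CS^4}{|z|}.$$

Integrate this derivative along the circular arc from $|z|$ to $z$. The arc has length at most $|z|\theta/2$, and $\|e^{|z|Q}\|=1$. ∎

*Proof of Proposition 5.2.* We first show that $\|e^{zQ}\|\le C\Lambda_+$ on the disc $|z-\tau|\le2b$. If $\Lambda_+=S^4$, this follows from Lemma D.1. Otherwise $\mathrm{Id}+Q/\Lambda$ is stochastic, so

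$$\|e^{zQ}\|\le e^{\Lambda(|z|-\operatorname{Re}z)}\le\exp\Bigl(\frac{\Lambda(\operatorname{Im}z)^2}{2\operatorname{Re}z}\Bigr)\le C.$$

By Cauchy's estimates, the degree-$p$ Taylor polynomial at $\tau$ has error at most $C\Lambda_+2^{-p}$ on $[\tau-b,\tau+b]$.

For a real polynomial $f$ of degree at most $p$, Markov's inequality gives $\sup|f'|\le(p^2/b)\sup|f|$ on this interval. Every point of the interval is within $b/(2p^2)$ of $Z$, so $\sup|f|\le2\max_Z|f|$.

By duality, there are weights with $\sum_t|\omega_t|\le2$ and $f(\tau)=\sum_t\omega_tf(t)$ for every such $f$. They can be found by a linear program. Apply this identity entrywise to the Taylor polynomial. ∎

## E PHASE DIAGRAM AND DESIGN PROOFS

### E.1 Upper bounds in Theorem 6.1

Query each state, action and source time $\lceil2r^{-2}\log(2^SmSA/\eta)\rceil$ times. Apply Hoeffding's inequality and a union bound over subsets of the state space. With probability at least $1-\eta$, every empirical source kernel is within $r$ of the truth. On this event, Proposition 5.1 holds simultaneously for all input vectors, including data-dependent ones.

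It suffices to compute every target backup with error at most $\varepsilon/(2H)$. To see this, run backward induction with those backups, clip the action values to $[0,1]$, and act greedily. By induction, the computed values are within $\varepsilon/2$ of both the optimal values and the values of the greedy policy.

For part 1, use a shortest bridge and take $r=\varepsilon/(4H\ell(\tau))$.

For (9), take $b=c\Lambda_+^{-1/2}$ and $p=\lceil C\log(\Lambda_+/\varepsilon)\rceil$, so that the interpolation error is at most $\varepsilon/(4H)$. Theorem 3.1(3) supplies nodes $Z$ whose bridges have length at most

$$d=C\bigl(p^2\sqrt{\Lambda_+}\bigr)^{1/(k-1)+\xi}.$$

Solve (6) at each node with $r=\varepsilon/(16Hd)$, and combine the solutions with the weights $\omega_t$. The additional error is at most $4dr=\varepsilon/(4H)$.

The query count is at most $Cd^2n_+$. For $\xi\le1/4$ we have $d^2\le Cp^5\Lambda_+^{1/(k-1)+\xi}$, which gives (9) after renaming $\xi$. Planning uses $O(HAp^2)$ programs with $O(Sd)$ variables and constraints each. The bridges do not depend on the data. They are obtained by enumerating $O(d^m)$ integer vectors and applying the construction of Appendix B.

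For (8), choose the nodes $t=z\cdot\Delta$ by Lemma B.3 with $M=\mathbb Z^m$. Order the $\sum_j|z_j|$ steps by moving up when the position is at most $t$ and down otherwise. A step of the required sign is always available, and the walk has width at most $t+2\max D$. Repeat the preceding argument with $r$ reduced by the factor $e^{-4\Lambda\max D}$. ∎

### E.2 Lower bounds in Theorem 6.1

The width of every walk belongs to $\mathcal B$. Indeed, the portion between a lowest and a highest point is a bridge after translation and, if necessary, reversal.

Suppose that $\tau\notin\overline{\mathcal B}$. Choose $0<\beta_0<\operatorname{dist}(\tau,\mathcal B)$ and put $L=\tau+\beta_0$. A walk of width at most $L$ then has width less than $\tau-\beta_0$. Hence $\operatorname{dist}(\tau,\mathcal E(d,L))\ge\beta_0$ for every $d$. Apply Theorem 4.1 with a fixed small $\delta$ and $d=\lceil e^{c\min\{\Lambda,S\}}\rceil$. This proves (7). The description of these targets for independent $D$ follows from Theorem 3.1(1).

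**Lemma E.1 (From counting to complexity).** *Let $D$ be arbitrary and $k\ge2$. If $|\mathcal E(d,L)|\le Cd^{k-1}$ for all $d\ge1$, then (10) holds with this $k$ for almost every $\tau\in(0,L)$.*

*Proof.* Fix a small rational $\xi>0$ and put $\delta_d=d^{1-k-\xi}$. The $\delta_d$-neighborhood of $\mathcal E(d,L)$ has measure at most $Cd^{-\xi}$. By Borel–Cantelli, almost every $\tau$ satisfies $\operatorname{dist}(\tau,\mathcal E(d,L))\ge\delta_d$ for all sufficiently large powers of two $d$.

Choose the largest power of two with $\delta_d\ge\Lambda_-^{-1/2+\xi}$. For large $\Lambda_-$, all hypotheses of Theorem 4.1 hold, and

$$d^2\ge\tfrac14\Lambda_-^{(1-2\xi)/(k-1+\xi)}.$$

The denominator in (5) is $O(\log^3\Lambda_-)$. Since $\xi$ is an arbitrarily small rational, (10) follows. ∎

If $\tau>\Omega$ is not an activation time, choose a rational $L>\tau$ with no activation time in $[\tau,L]$. Then $k(L)=k(\tau)$. Applying Theorem 3.1(2) and Lemma E.1 to these countably many $L$ completes the proof of Theorem 6.1. ∎

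### E.3 Proof of Corollary 6.2

Every point of $\mathcal E(d,L)$ has the form $z\cdot\Delta$ with $\sum_j|z_j|\le d$ and $|z\cdot\Delta|\le L$. Thus $|\mathcal E(d,L)|\le Cd^{m-1}$ for every design.

If $L<2u$, consecutive steps must have opposite signs, so also $|\sum_jz_j|\le1$. Since $\Delta_1\ne\Delta_2$, fixing $z_3,\dots,z_m$ leaves boundedly many choices for $(z_1,z_2)$. The count improves to $Cd^{m-2}$.

In either case there is $L>\tau_-$ with $|\mathcal E(d,L)|\le Cd^{k^\star-1}$. For $k^\star\ge2$, apply Lemma E.1. For $k^\star=1$, the set $\mathcal B\cap[0,L]$ is finite, so (7) applies to some target in the range.

For attainment, choose a Diophantine design in $[u,u+\beta]$ with $\beta$ small. If $\tau_->2u$, Lemma B.1 puts every activation time below $\tau_-$.

Suppose instead that $\tau_-<2u$ and $m\ge3$. After the first subtraction, $m-1$ coordinates are at most $\beta$. Their sum decreases by at least $\alpha_n$ at every later step $n$, so $\Omega\le u+m\beta$. Their activation times are therefore at most $u+(m+1)\beta<\tau_-$.

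In both cases $k(\tau)\ge k^\star$ throughout the target range, and (9) applies. ∎
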